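# Learning Correlated Topic Models without Anchor Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable algorithms for learning topic models from short documents come in two kinds. One kind allows correlated topics but needs anchor words or other zeros in the topic matrix. The other allows any full-rank topic matrix but needs a Dirichlet prior or a close relative, whose correlations cannot be chosen freely. We show that both restrictions can be removed together. We consider Dirichlet priors tilted by the exponential of an unknown polynomial of degree $D$. Already for $D=2$, these priors realize every mean and covariance that a density on the simplex can have. For fixed $D$, we recover any full-rank topic matrix, and the prior, in polynomial time and at the parametric rate from documents of $5D+12$ words. Documents of $D$ words do not suffice. Unless a Dirichlet parameter is very close to one, the dependence on the strength of the tilt is also polynomial, and we show that this exception is necessary. Topic recovery extends to priors with nonparametric dependence between unknown groups of topics. The method learns a weight function for which integration by parts leaves no boundary term, and then reads the topics from that weight.

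## 1 Introduction

Topic models represent each document as a mixture of $k$ distributions over words. They are used in text analysis (Blei et al., 2003) and, under the name of admixture models, in population genetics (Pritchard et al., 2000). The standard model, latent Dirichlet allocation (LDA), draws the mixing proportions from a Dirichlet prior. This prior cannot express that some topics tend to occur together, which led to models with correlated proportions (Li and McCallum, 2006; Blei and Lafferty, 2007). The basic theoretical problem is to recover the topics in polynomial time from many short documents.

Two lines of work address this problem. Arora et al. (2012, 2013) allow essentially any prior, provided that every topic has an *anchor word* occurring in no other topic. Later work relaxes this to other patterns of zeros (Anandkumar et al., 2013; Ge and Zou, 2015; Huang et al., 2016). Anandkumar et al. (2012) instead allow any full-rank topic matrix, provided that the prior is Dirichlet. Arabshahi and Anandkumar (2017) extend this to normalized infinitely divisible priors with a common Lévy measure. They point out that the combination of moments on which these methods rely may not exist for other priors. Guarantees based on the geometry of individual documents need longer documents as the target error decreases (Bansal et al., 2014; Nguyen, 2015; Chen et al., 2023).

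To our knowledge, this leaves open **whether an arbitrary full-rank topic matrix can be learned efficiently from short documents when the covariance of the topic proportions is unrestricted**. Some structure on the prior is unavoidable. If every word has positive probability in every topic, one can enlarge the simplex spanned by the topics and shrink the prior without changing the data.

We answer the question affirmatively for polynomially tilted Dirichlet priors. These are the distributions closest to a Dirichlet law, in relative entropy, among those with prescribed low-order moments. The underlying fact is that **a quadratic weight that passes a finite set of integration-by-parts tests must be tangent to every facet of the hidden simplex**. The tests are linear in the weight, and they use moments whose order does not grow with $k$.

Our results are as follows. **(1)** We prove a quantitative form of this tangency statement. **(2)** We derive an estimator that recovers the topics to error $\varepsilon$ from $\mathrm{poly}/\varepsilon^2$ documents of length $5D+12$, in polynomial time for each fixed degree $D$. It also recovers the Dirichlet parameters and the tilt. **(3)** We show that the same estimator recovers the topics when they fall into unknown groups of size at least two whose total proportions have an arbitrary nondegenerate joint law. **(4)** We show that the document length is optimal up to a constant factor, and that our condition on Dirichlet parameters near one cannot be dropped. The logistic-normal prior on all $k$ proportions is not in our class.

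## 2 Preliminaries

This section defines the model and the priors, and states the assumptions used throughout.

### 2.1 Topic Models

Let $k\ge2$, let $\Delta=\{h\in\mathbb R^k_{\ge0}:\sum_ih_i=1\}$, and let $F_i=\{h\in\Delta:h_i=0\}$ be its $i$-th facet. The topic matrix $A\in\mathbb R^{n\times k}$ has columns $a_1,\dots,a_k$, each a distribution over $n$ words. A document is generated by drawing $h\in\Delta$ from a prior and then drawing words $x_1,\dots,x_L$ independently from $Ah$. Hence

$$\mathbb E[e_{x_1}\otimes\cdots\otimes e_{x_r}]=\mathbb E[(Ah)^{\otimes r}],\qquad r\le L.\tag{1}$$

We observe $m$ independent documents. The error of an estimate is $\mathrm{dist}(\hat A,A)=\min_\pi\max_i|\hat a_{\pi(i)}-a_i|$, where $\pi$ ranges over permutations.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The space $\mathcal P_r$ consists of the polynomial functions of degree at most $r$ on the plane $\sum_ih_i=1$. Each has a unique *homogeneous form* of degree $r$ in $h_1,\dots,h_k$. We set $\|P\|=\max_\Delta|P|$ and $\mathrm{osc}(P)=\max_\Delta P-\min_\Delta P$. The derivative along $e_i-e_l$ is $\partial_{il}$. A *vector field* is a tuple $v=(v_1,\dots,v_k)$ with $\sum_iv_i=0$, so that $v\cdot\nabla P$ is well defined on the plane.

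### 2.2 Tilted Dirichlet Priors

**Definition 1.** Let $\alpha\in(0,\infty)^k$, $D\ge1$ and $V\in\mathcal P_D$. The *tilted Dirichlet prior* has density on $\Delta$ proportional to

$$e^{V(h)}\prod_{i=1}^kh_i^{\alpha_i-1}.$$

More generally, partition the topics into blocks $S_1,\dots,S_J$, each of size at least two. Write $h=s\circ\phi$, meaning $h_i=s_j\phi_i$ for $i\in S_j$, where $s_j=\sum_{i\in S_j}h_i$. A *block-tilted Dirichlet prior* draws $s$ from an arbitrary law $\nu$ on strictly positive probability vectors. Given $s$, it draws $\phi$ from the law proportional to

$$e^{V(s\circ\phi)}\prod_{j=1}^J\mathrm{Dir}(\alpha_{S_j})(d\phi_{S_j}).$$

Two distinct topics in the same block are called *partners*.

The case $J=1$ is the tilted Dirichlet prior, and $J=1$, $V=0$ is LDA. The case $J=1$, $D=2$ is the pairwise interaction model for compositional data. Scealy and Wood (2023) fit that model by score matching when there is no unknown topic matrix. Taking $V=0$ and $\nu$ Dirichlet gives pachinko allocation with disjoint super-topics. The following standard fact describes what the tilt can express.

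**Proposition 2.** *Fix $\alpha$ and $D$. For every probability density on $\Delta$, there is a $V\in\mathcal P_D$ such that the tilted Dirichlet prior has the same moments up to degree $D$.*

**Assumption 3 (Regularity of the Model).** The prior is block-tilted Dirichlet. For some $R\ge\max(k,D)$ and $\kappa,\gamma\in(0,1]$:

- (A1) The $k$-th singular value of $A$ is at least $1/R$.
- (A2) $1/R\le\alpha_i\le R$ for all $i$, and $\mathrm{osc}(V)\le R$.
- (A3) $\mathbb E_\nu[Q^2]\ge\kappa\max Q^2$ for every polynomial $Q$ of degree at most $D+6$ on the simplex of block totals.
- (A4) Either $\min_i|\alpha_i-1|\ge\gamma$ or $e^{-\mathrm{osc}(V)}\ge\gamma$.

Condition (A1) is the only requirement on the topics. Condition (A3) holds with $\kappa=1$ when $J=1$. It holds with some $\kappa>0$ whenever $\nu$ has a density, and with $\kappa=R^{-O(D)}$ when $\nu$ is Dirichlet with parameters in $[1/R,R]$ (Lemma 12). Condition (A4) holds with $\gamma=1/2$ in the sparse regime $\alpha_i\le1/2$, however strong the tilt is.

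Assumption 3 is in force from now on. We set

$$K=\frac{R^D}{\kappa\gamma}\ge2,$$

and write $a\lesssim b$ when $a\le K^Cb$ for an absolute constant $C$.

**Lemma 4 (Anti-concentration).** *Every $P\in\mathcal P_{D+6}$ satisfies $\|P\|^2\lesssim\mathbb E[P(h)^2]$.*

A direct comparison with the untilted prior would lose a factor $e^{\mathrm{osc}(V)}$. The proof in Appendix A loses only $R^{O(D)}/\kappa$ and does not use (A4).

## 3 Stein Identities for Correlated Topic Models

We first explain why the existing spectral methods do not apply. We then give the identities that replace them and prove a converse.

### 3.1 Failure of Moment Diagonalization for Correlated Priors

The methods of Anandkumar et al. (2012) and Arabshahi and Anandkumar (2017) subtract products of lower moments to make the moment tensors of $h$ diagonal. At order two, this requires a single number $c$ with $\mathbb E[h_ih_j]=c\,\mathbb E[h_i]\mathbb E[h_j]$ for all $i\ne j$. In particular, it requires

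$$\mathbb E[h_1h_2]\,\mathbb E[h_3h_4]=\mathbb E[h_1h_3]\,\mathbb E[h_2h_4].\tag{2}$$

**Example 1.** Take $k=4$, $J=1$, $\alpha_i=1/2$ and $V=B(h_1h_2+h_3h_4)$. As $B\to\infty$, the prior concentrates equally near $(\frac12,\frac12,0,0)$ and $(0,0,\frac12,\frac12)$. The left side of (2) tends to $1/64$ and the right side tends to $0$. Nearly pure documents are of no help either, since $\Pr(\max_ih_i\ge0.9)=e^{-\Omega(B)}$. Theorem 9 below recovers all four topics from a number of documents that is polynomial in $B$.

### 3.2 Weighted Stein Identities

Integration by parts on a bounded domain produces boundary terms. Weighted score matching removes them with a weight that vanishes on the boundary (Hyvärinen, 2007; Yu et al., 2019; Liu et al., 2022). The device can be applied to one conditional density at a time, as Cao et al. (2025) do for event times. Here the conditional density is that of the split between two partners, and the weight is $h_ih_l$.

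**Lemma 5.** *Let $i,l$ be partners, and set $g_{il}=\alpha_ih_l-\alpha_lh_i+h_ih_l\,\partial_{il}V\in\mathcal P_{D+1}$. Then every polynomial $f$ satisfies*

$$\mathbb E[h_ih_l\,\partial_{il}f+g_{il}f]=0.\tag{3}$$

We cannot write this weight down, because the facets are what we want to learn. We therefore treat it as an unknown.

**Definition 6 (Stein Pair).** Let $v$ be a vector field with entries in $\mathcal P_2$, and let $g\in\mathcal P_{D+1}$. We call $(v,g)$ an *$\eta$-Stein pair* if

$$|\mathbb E[v\cdot\nabla f+gf]|\le\eta\|f\|\qquad\text{for all }f\in\mathcal P_{4D+11}.$$

The next theorem is the converse of Lemma 5 and the main step of the paper. No choice of $g$ can hide a boundary term from the tests.

**Theorem 7.** *If $(v,g)$ is an $\eta$-Stein pair, then $\max_{F_i}|v_i|\lesssim\eta$ for every $i$.*

Unknown boundary polynomials have appeared in moment equations before. Lasserre and Putinar (2015) recover an algebraic boundary from exact moments. Vári-Kakas and Wiedmer (2026) use Stein equations with an unknown weight to estimate a truncated Gaussian, without recovering the truncation set. Both use moments of order proportional to the degree of a polynomial that vanishes on the whole boundary. For a simplex that degree is $k$. Our proof uses test functions of Rodrigues type whose weights involve only two facets. Three derivatives along an edge direction eliminate all the other facets.

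To extract the facets, we arrange several Stein pairs into a symmetric matrix. Define

$$\Gamma^{ij}=h_ih_j\,(e_i-e_j)(e_i-e_j)^\top.$$

Let $\Gamma$ be any symmetric $k\times k$ matrix with entries in $\mathcal P_2$ and $\Gamma\mathbf 1=0$. For $i\ne j$, let $\omega_{ij}(\Gamma)$ be minus the coefficient of $h_ih_j$ in the homogeneous form of the entry $\Gamma_{ij}$. Define the linear map

$$H_\Gamma:\mathcal P_2\to\mathcal P_2,\qquad H_\Gamma q=-\tfrac12\mathrm{Tr}(\Gamma\nabla^2q).$$

**Theorem 8.** *Suppose $g\in\mathcal P_{D+1}^k$ and $|\mathbb E[\Gamma\nabla f+gf]|\le\eta\|f\|$ for all $f\in\mathcal P_{4D+11}$. Then every entry of $\Gamma-\sum_{i<j}\omega_{ij}(\Gamma)\Gamma^{ij}$ has norm $\lesssim\eta$. Moreover, in the basis $\{h_i\}\cup\{h_ih_j\}_{i<j}$ of $\mathcal P_2$, the matrix of $H_\Gamma$ is entrywise within $\lesssim\eta$ of the diagonal map*

$$H_0:\quad h_i\mapsto0,\qquad h_ih_j\mapsto\omega_{ij}(\Gamma)\,h_ih_j.\tag{4}$$

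Nonnegative combinations of the $\Gamma^{ij}$ are known as the diffusion matrices of polynomial diffusions on the simplex (Filipović and Larsson, 2016). Theorem 8 says that low-order moments force $\Gamma$ into their span. Its eigenvectors then factor into equations of facets.

## 4 Estimation with a Learned Weight

This section expresses the Stein equations in observable coordinates and states the estimator.

### 4.1 The Objective

Let $U\in\mathbb R^{n\times(k-1)}$ have orthonormal columns that approximately span $\mathcal W=\{A\xi:\mathbf 1^\top\xi=0\}$. Put $y=U^\top Ah$ and $\bar y=(1,y)=Mh$. The columns of $M$ are $(1,\tilde a_i)$, where $\tilde a_i=U^\top a_i$. When $M$ is invertible, $y$ is an affine coordinate system on $\Delta$. By (1), its moments have bounded unbiased estimators:

$$\mathbb E[y_{c_1}\cdots y_{c_r}]=\mathbb E[U_{x_1c_1}\cdots U_{x_rc_r}],\qquad r\le L.\tag{5}$$

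Let $z$ be the coefficient vector, in monomials of $y$, of a pair $(\Gamma,g)$. Here $\Gamma$ is a symmetric $(k-1)\times(k-1)$ matrix over $\mathcal P_2$, and $g\in\mathcal P_{D+1}^{k-1}$. Define

$$\mathcal J(z)=\sum_f\big|\mathbb E[\Gamma\nabla_yf+gf]\big|^2=|Tz|^2,\tag{6}$$

where $f$ ranges over the monomials in $y$ of degree at most $4D+11$. The matrix $T$ has $k^{O(D)}$ entries. Each is a known linear combination of moments of degree at most $5D+12$. Replacing these moments by sample averages of (5) gives $\hat T$.

Let $G=\partial h/\partial y$, which consists of the last $k-1$ columns of $M^{-1}$. The pair $(\Gamma,g)$ corresponds to $(G\Gamma G^\top,Gg)$ in the coordinates of Section 3. By the chain rule, the residual $\mathbb E[\Gamma\nabla f+gf]$ is multiplied by $G$, and the map $H_\Gamma$ is unchanged. We may therefore regard each $\omega_{ij}$ as a linear function of $z$.

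### 4.2 The Procedure

The estimator has two thresholds, $\eta$ and $\theta$.

1. **Project.** On half of the documents, let $\hat\mu$ be the average of $e_{x_1}$. Let $\hat\Sigma$ be the average of $\frac12(e_{x_1}e_{x_2}^\top+e_{x_2}e_{x_1}^\top)$ minus $\hat\mu\hat\mu^\top$. Let $U$ hold the top $k-1$ eigenvectors of $\hat\Sigma$.
2. **Draw a weight.** Compute $\hat T$ on the other half. Draw $z=(\Gamma,g)$ from $\mathcal N\big(0,(I+\eta^{-2}\hat T^\top\hat T)^{-1}\big)$.
3. **Diagonalize.** Keep one eigenvector of $H_\Gamma$ for each simple eigenvalue at distance at least $\theta$ from all the other eigenvalues.
4. **Factor.** Write each kept eigenvector as $\bar y^\top Q\bar y$ with $Q$ symmetric. Scale $Q$ so that its largest and smallest eigenvalues satisfy $\lambda_+-\lambda_-=1$, and let $p_\pm$ be the corresponding unit eigenvectors. List the two vectors $\sqrt{\lambda_+}\,p_+\pm\sqrt{-\lambda_-}\,p_-$. Discard any listed vector that is within $1/(16R)$ of an earlier one or of its negative.
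5. **Invert.** Stack the remaining vectors as rows and invert the matrix. Rescale the columns of the inverse to the form $(1,\check a_i)$. Output $\hat a_i=U\check a_i+(I-UU^\top)\hat\mu$.

If a step is undefined, the output is arbitrary. The randomness in Step 2 separates the eigenvalues, as in Jennrich's tensor decomposition method (see Leurgans et al., 1993). Drawing from this Gaussian means that we need neither the dimension of $\ker T$ nor a gap in the spectrum of $T$.

## 5 Theoretical Analysis

Section 5.1 gives the finite-sample guarantees, and Section 5.2 examines the assumptions. As usual for spectral methods, we count arithmetic operations and treat eigendecompositions and Gaussian draws as exact.

### 5.1 Non-asymptotic Guarantees

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and suppose that Assumption 3 holds. Given*

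$$m\ge\Big(\frac{R^D}{\kappa\gamma}\Big)^{C}\,\frac{\log(2/\delta)}{\varepsilon^2}$$

*documents of length $5D+12$, the procedure above, repeated $O(\log(2/\delta))$ times, yields $\hat A$ with $\mathrm{dist}(\hat A,A)\le\varepsilon$ with probability at least $1-\delta$. The running time is polynomial in $n$ and $m$. The algorithm uses $k,D,R,\kappa,\gamma$, but not $\alpha$, $V$, $\nu$ or the blocks.*

Replacing $\varepsilon$ by $\varepsilon/\sqrt n$ gives the same guarantee in $\ell_1$. When there is a single block, the prior can be recovered as well.

**Theorem 10.** *Suppose in addition that $J=1$. From $K^C/\varepsilon^2$ documents of length $5D+12$, one can compute $\hat A$, $\hat\alpha$ and $\hat V$ in polynomial time such that, with probability at least $0.9$ and after a common relabeling of the topics,*

$$\max_i|\hat a_i-a_i|\le\varepsilon,\qquad\max_i|\hat\alpha_i-\alpha_i|\le\varepsilon,\qquad\mathrm{osc}(\hat V-V)\le\varepsilon.$$

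**Example 2 (Pairwise Interactions).** Let $J=1$ and $V=h^\top\Theta h$, where $\Theta$ is any matrix with entries in $[-B,B]$. Let $\alpha_i\in[\alpha_{\min},1/2]$, and let $\sigma$ be the $k$-th singular value of $A$. Then $\mathrm{poly}(k,B,1/\alpha_{\min},1/\sigma)/\varepsilon^2$ documents of 22 words suffice to learn the whole model.

### 5.2 Discussion on Identifiability

The next result shows that the document length must grow linearly in $D$, and that a polynomial dependence on $1/\gamma$ is necessary.

**Proposition 11.**

*(i) Let $A$ have full rank and positive entries, and let the prior be tilted Dirichlet with parameters $(\alpha,V)$. There are pairs $(A',V')$ arbitrarily close to $(A,V)$, with $V'\in\mathcal P_D$ and $\mathrm{dist}(A',A)>0$, that generate the same distribution of $D$-word documents.*

*(ii) For every $\gamma\in(0,1)$, there are two models satisfying Assumption 3 with $k=n=3$, $D=2$, $J=1$ and $R=\max(3,\log(1/\gamma))$ that have the following property. Any estimator achieving error $1/5$ with probability $2/3$ on both needs at least $\gamma^{-1/4}/3$ documents, whatever their length.*

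The value $\alpha_i=1$ is special for the following reason. When $\alpha_i\ne1$, the score of the prior has a pole on $F_i$, and the pole can be detected far from the facet. When $\alpha_i=1$, the pole disappears, and the facet is visible only through the mass near it.

## 6 Conclusions

We have shown that correlated topics can be learned in polynomial time from documents of constant length, with no condition on the topic matrix beyond full rank. The estimator solves linear equations for a weight that makes integration by parts exact, and such a weight determines the hidden simplex. The result is theoretical: we have not optimized the exponents or evaluated the estimator on data. Our argument needs the score along some edge at each vertex to be a polynomial plus simple poles at the two facets. It therefore does not cover the full logistic-normal prior or pachinko allocation with overlapping super-topics, and we leave those cases open.

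## Appendix A. Proof of Results in Section 2

### A.1 Proof of Proposition 2

Modulo additive constants in $V$, the tilted Dirichlet priors form a minimal exponential family with bounded sufficient statistics. The mean map of such a family is a bijection onto the interior of the convex set of achievable moment vectors (Wainwright and Jordan, 2008, Proposition 3.2 and Theorem 3.3). Its Jacobian is a positive definite covariance matrix, so its inverse is continuous.

Suppose that the moment vector of a density lay on the boundary of this set. A supporting hyperplane would give a nonzero polynomial that is nonnegative on $\Delta$ and has mean zero under the density. This is impossible. ∎

### A.2 Norms of Polynomials

**Lemma 12.** *Let $\phi\sim\mathrm{Dir}(\beta)$ have at most $k$ coordinates, with $\beta_i\ge1/R$ and $\sum_i\beta_i\le\beta_+$. Let $P=\sum_up_u\phi^u$ be homogeneous of degree $t$. Then*

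$$k^{-t}\max P^2\le\sum_up_u^2\le\big(R(\beta_++2t)^2\big)^t\,\mathbb E[P(\phi)^2].$$

*Proof.* There are at most $k^t$ monomials, so the first inequality follows from Cauchy–Schwarz.

For the second, let $X_i\sim\mathrm{Gamma}(\beta_i)$ be independent. The vector $X/\sum_iX_i$ has law $\mathrm{Dir}(\beta)$ and is independent of $\sum_iX_i$. Hence $\mathbb E[P(X)^2]\le(\beta_++2t)^{2t}\,\mathbb E[P(\phi)^2]$.

The monic Laguerre polynomial of degree $j$ for $X_i$ has squared norm $j!\,\beta_i(\beta_i+1)\cdots(\beta_i+j-1)\ge R^{-j}$. Expand $P(X)$ in products of these polynomials. The product indexed by a multi-index $u$ of total degree $t$ has coefficient $p_u$. Orthogonality gives $\mathbb E[P(X)^2]\ge R^{-t}\sum_up_u^2$. ∎

**Lemma 13.** *For polynomials of degree at most $5D+12$, the following statements hold.*

*(i) The norm $\|P\|$ and the Euclidean norm of the homogeneous coefficients of $P$ are each $\lesssim$ the other. Consequently $\|\partial_{il}P\|\lesssim\|P\|$, and $\|P\|\lesssim\|h^uP\|$ for every monomial $h^u$ that keeps the degree in range. The same holds on each facet.*

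*(ii) If $\|M\|_{\rm op},\|M^{-1}\|_{\rm op}\le10R$, then these norms are equivalent in the same sense to the Euclidean norm of the coefficients of $P$ in $y$.*

*Proof.* For (i), apply Lemma 12 with all $\beta_i=1$. Multiplication by a monomial preserves the coefficient norm. In degree $r$, the derivative $\partial_{il}$ increases it by a factor of at most $2r$.

For (ii), the coefficients of $P$ in $y$ are its homogeneous coefficients in $\bar y=Mh$. In degree $r$, substituting $M$ or $M^{-1}$ increases the $\ell_1$ norm of the coefficients by a factor of at most $(10kR)^r=R^{O(D)}$. ∎

### A.3 Proof of Lemma 4

Set $r=D+6$, $N=\lceil R^8\rceil$, $\beta_+=N+R^2$ and $C_0=kR(\beta_++2r)^2$.

**Products of Dirichlet laws.** Let $\Pi$ be a product over the blocks of Dirichlet laws that satisfy the hypotheses of Lemma 12. Let $O_{j,t}$ consist of the polynomials of degree at most $t$ in block $j$ that are orthogonal to all polynomials of lower degree. By Lemma 12, for $t\le r$ the squares of an orthonormal basis of $O_{j,t}$ sum to at most $C_0^t$ at every point.

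The polynomials of total degree at most $r$ form the orthogonal sum of the spaces $\bigotimes_jO_{j,t_j}$ with $\sum_jt_j\le r$. There are at most $(k+1)^r$ such spaces. Cauchy–Schwarz therefore gives, for every such polynomial,

$$\max_\phi P^2\le C_1\,\mathbb E_\Pi[P^2],\qquad C_1=((k+1)C_0)^r=R^{O(D)}.\tag{7}$$

**A Lipschitz bound.** Markov's inequality for the derivative of a univariate polynomial, applied on the segment from $h$ to $e_i$, gives $|\nabla V(h)\cdot(e_i-h)|\le D^2\,\mathrm{osc}(V)\le R^3$. Any $\xi$ with $\mathbf 1^\top\xi=0$ equals $\sum_i\xi_i(e_i-h)$. Thus $V$ is $R^3$-Lipschitz on $\Delta$ in the $\ell_1$ norm.

**The tilt.** Fix $s$. Multiply the Dirichlet density of each block by $(\sum_{i\in S_j}\phi_i)^N=1$ and expand. This writes $\prod_j\mathrm{Dir}(\alpha_{S_j})$ as a finite mixture $\sum_u\pi_u\Pi_u$ of products of Dirichlet laws. In each block of each $\Pi_u$, the parameters are at least $1/R$ and their sum lies in $[N,\beta_+]$.

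Fix $u$, let $\bar\phi_u$ be the mean of $\Pi_u$, and put $W=V(s\circ\phi)-V(s\circ\bar\phi_u)$. Then $|W|\le R^3\sum_i|\phi_i-\bar\phi_{u,i}|$. A $\mathrm{Beta}(a,b)$ variable $X$ satisfies

$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/(8(a+b+1))}\qquad\text{for all real }\lambda$$

(Marchal and Arbel, 2017). By Hölder's inequality,

$$\mathbb E_ue^{|W|}\le\max_i\mathbb E_ue^{kR^3|\phi_i-\bar\phi_{u,i}|}\le2e^{k^2R^6/(8N)}<3.$$

Let $p(s)=\max_\phi|P(s\circ\phi)|$. By (7) and Cauchy–Schwarz,

$$\frac{p(s)^2}{C_1}\le\mathbb E_u[P^2]\le p(s)\,\mathbb E_u|P|\le p(s)\big(3\,\mathbb E_u[P^2e^W]\big)^{1/2}.$$

Hence $\mathbb E_u[P^2e^W]\ge p(s)^2\,\mathbb E_u[e^W]/(9C_1^2)$. Multiplying by $\pi_ue^{V(s\circ\bar\phi_u)}$ and summing over $u$ gives

$$\mathbb E[P^2\mid s]\ge\frac{p(s)^2}{9C_1^2}.$$

**The block totals.** Let $s^*\circ\phi^*$ attain $\|P\|$, and put $Q(s)=P(s\circ\phi^*)$. Then $Q$ has degree at most $r$, $\max|Q|=\|P\|$ and $p(s)\ge|Q(s)|$. By (A3), $\mathbb E[P^2]\ge\kappa\|P\|^2/(9C_1^2)$. ∎

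## Appendix B. Proof of Results in Section 3

Fix partners $i,l$. Throughout B.1 and B.2, write

$$\partial=\partial_{il},\qquad w=h_ih_l,\qquad c_j=\alpha_j-1,\qquad\psi=V+c_i\log h_i+c_l\log h_l.$$

The relative interior of $\Delta$ has probability one. On it, define

$$\mathcal Dp=e^{-\psi}\partial(e^\psi p)=\partial p+\Big(\partial V+\frac{c_i}{h_i}-\frac{c_l}{h_l}\Big)p.$$

Let $\mathcal F$ be the $\sigma$-algebra generated by $s$ and $(h_j)_{j\ne i,l}$. Given $\mathcal F$, the point $h$ lies on a segment in direction $e_i-e_l$, with density proportional to $e^\psi$.

### B.1 Proof of Lemma 5

Since $\alpha_i,\alpha_l>0$, the function $e^\psi wf$ is absolutely continuous on the segment and vanishes at both endpoints. Its derivative therefore integrates to zero. This gives

$$\mathbb E[\mathcal D(wf)]=0\qquad\text{for every polynomial }f.\tag{8}$$

Finally, $\mathcal D(wf)=w\,\partial f+g_{il}f$. ∎

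### B.2 Proof of Theorem 7

Given $i$, choose any partner $l$, and let $\mathcal Lf=v\cdot\nabla f+gf$. Define

$$b(h)=v_i\big(h-h_i(e_i-e_l)\big),\qquad b'(h)=v_l\big(h+h_l(e_i-e_l)\big).$$

These are the values of $v_i$ and $v_l$ at the endpoints of the segment through $h$ that lie in $F_i$ and $F_l$, respectively. They belong to $\mathcal P_2$ and satisfy $\partial b=\partial b'=0$. Moreover $\|b\|=\max_{F_i}|v_i|$, so we must show that $\|b\|\lesssim\eta$.

**Step 1: an operator identity.** We have $e^\psi\mathcal De^{-\psi}=\partial$ and $e^\psi\mathcal Le^{-\psi}=v\cdot\nabla+(g-v\cdot\nabla\psi)$. Taking the commutator of $\partial$ with a differential operator differentiates its coefficients. Since $\partial^3v=0$, the triple commutator

$$\mathcal D^3\mathcal L-3\mathcal D^2\mathcal L\mathcal D+3\mathcal D\mathcal L\mathcal D^2-\mathcal L\mathcal D^3$$

is multiplication by the function $\Psi=\partial^3(g-v\cdot\nabla\psi)$. Equivalently,

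$$\mathcal L\mathcal D^3u=\mathcal D(\mathcal Bu)-\Psi u,\qquad\mathcal B=\mathcal D^2\mathcal L-3\mathcal D\mathcal L\mathcal D+3\mathcal L\mathcal D^2.\tag{9}$$

The quotients $(v_i-b)/h_i$ and $(v_l-b')/h_l$ are polynomials of degree at most one. Hence $\partial^3(v_i/h_i)=-6b/h_i^4$ and $\partial^3(v_l/h_l)=6b'/h_l^4$. It follows that

$$\Phi:=w^4\Psi=w^4\,\partial^3(g-v\cdot\nabla V)+6c_ib\,h_l^4-6c_lb'h_i^4\ \in\ \mathcal P_{D+6}.\tag{10}$$

We will use two facts about a polynomial $p$ divisible by $h_i^ah_l^{a'}$ with $a,a'\ge1$. First, $\mathcal Dp$ and $\mathcal Lp$ are polynomials divisible by $h_i^{a-1}h_l^{a'-1}$. Second, $\mathcal D$ raises the degree by at most $D-1$, and Lemma 13 gives $\|\mathcal Dp\|\lesssim\|p\|$ in the degrees that occur below.

**Step 2: detecting the pole.** Take $u=w^4\Phi$ and $f=\mathcal D^3u$. Then $f$ is a polynomial of degree at most

$$8+(D+6)+3(D-1)=4D+11,$$

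and $\|f\|\lesssim\|\Phi\|$. The polynomial $\mathcal Bu$ is divisible by $w$, so (8) and (9) give $\mathbb E[\mathcal Lf]=-\mathbb E[\Phi^2]$. By Lemma 4 and Definition 6,

$$\|\Phi\|^2\lesssim\mathbb E[\Phi^2]\le\eta\|f\|\lesssim\eta\|\Phi\|.$$

On $F_i$, equation (10) reads $\Phi=6c_ib\,h_l^4$. Applying Lemma 13 on that facet, we obtain

$$\|\Phi\|\lesssim\eta,\qquad|c_i|\,\|b\|\lesssim\eta.\tag{11}$$

This proves the theorem under the first alternative in (A4). From now on we assume the second. After adding a constant to $V$, we have $1\le e^V\le1/\gamma$ on $\Delta$. Write $c=c_i$.

**Step 3: detecting the boundary mass.** Now take $u=h_i^3h_l^4b$. If $a\ge1$ and $p$ is a polynomial divisible by $h_l$, then modulo $h_i^a$,

$$\mathcal D(h_i^ap)\equiv(a+c)\,h_i^{a-1}p,\qquad\mathcal L(h_i^ap)\equiv a\,b\,h_i^{a-1}p.$$

Hence, modulo $h_i$,

$$\mathcal Bu\equiv\big[3(2+c)(1+c)-6(3+c)(1+c)+3(3+c)(2+c)\big]b^2h_l^4=6b^2h_l^4.$$

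Since $h_l$ divides $\mathcal Bu$, the difference $\mathcal Bu-6b^2h_l^4$ is divisible by $w$. Define polynomials $\Phi_1$ and $\Lambda$ by

$$\Phi=6c\,b\,h_l^4+h_i\Phi_1,\qquad\Lambda=(4+c_l)h_l^3-h_l^4\,\partial V.$$

Then

$$\mathcal D(6b^2h_l^4)=\frac{6cb^2h_l^4}{h_i}-6b^2\Lambda,\qquad\Psi u=\frac{6cb^2h_l^4}{h_i}+b\Phi_1.$$

The two poles cancel in (9), which becomes

$$\mathcal L\mathcal D^3u=\mathcal D(\mathcal Bu-6b^2h_l^4)-6b^2\Lambda-b\Phi_1.$$

The first term on the right has mean zero by (8). By (11) and Lemma 13, $\|\Phi_1\|\lesssim\eta$. The test function $\mathcal D^3u$ has degree at most $3D+6$ and norm $\lesssim\|b\|$. Therefore

$$|\mathbb E[b^2\Lambda]|\lesssim\eta\|b\|.\tag{12}$$

**Step 4: positivity.** Condition on $\mathcal F$. Put $\tau=h_i+h_l$, and parametrize the segment by $h_i=\tau t$ for $t\in(0,1)$. Let $q(t)=(1-t)^{c_l+4}e^V$. Then $\tau^3q'(t)=-\Lambda\,(1-t)^{c_l}e^V$, so

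$$\mathbb E[\Lambda\mid\mathcal F]=-\frac{\tau^3}{Z}\int_0^1t^cq'(t)\,dt,\qquad Z=\int_0^1t^c(1-t)^{c_l}e^V\,dt\le\frac{4R}\gamma.$$

We have $q(0)\ge1$ and $q(1)=0$. There is an absolute constant $C'$ such that $\max|q'|\le K^{C'}$ on every segment. Also $\int_0^1|t^c-1|\,dt=|c|/\alpha_i\le R|c|$. Thus

$$-\int_0^1t^cq'\,dt=q(0)-\int_0^1(t^c-1)q'\,dt\ge1-RK^{C'}|c|.$$

If $|c|>1/(2RK^{C'})$, then (11) already gives $\|b\|\lesssim\eta$. Otherwise $\mathbb E[\Lambda\mid\mathcal F]\gtrsim\tau^3\ge h_l^4$. Since $b$ is $\mathcal F$-measurable, Lemmas 4 and 13 give

$$\mathbb E[b^2\Lambda]\gtrsim\mathbb E[(b\,h_l^2)^2]\gtrsim\|b\|^2.$$

Together with (12), this yields $\|b\|\lesssim\eta$. ∎

### B.3 Proof of Theorem 8

The $j$-th row of $\Gamma$ and the polynomial $g_j$ form an $\eta$-Stein pair. By Theorem 7 and symmetry, $|\Gamma_{ij}|\lesssim\eta$ on both $F_i$ and $F_j$.

Let $i\ne j$. By Lemma 13 on these two facets, every monomial of the homogeneous form of $\Gamma_{ij}$ that omits $h_i$ or omits $h_j$ has a coefficient of size $\lesssim\eta$. The only remaining monomial is $h_ih_j$. So $\|\Gamma_{ij}+\omega_{ij}h_ih_j\|\lesssim\eta$. The claim for the diagonal entries follows because all row sums vanish.

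The matrix $\sum_{i<j}\omega_{ij}\Gamma^{ij}$ induces the map $q\mapsto-\frac12\sum_{i<j}\omega_{ij}h_ih_j\,\partial_{ij}^2q$. This map kills linear functions. For $a\ne a'$, the quantity $\partial_{ij}^2(h_ah_{a'})$ equals $-2$ if $\{a,a'\}=\{i,j\}$ and equals $0$ otherwise. So the map is $H_0$.

Finally, $h_i^2=h_i-\sum_{j\ne i}h_ih_j$ on the plane. Together with Lemma 13, this shows that the coordinates of any $P\in\mathcal P_2$ in the stated basis are $\lesssim\|P\|$. The entrywise bound on $H_\Gamma-H_0$ follows. ∎

## Appendix C. Proof of Results in Section 5

### C.1 Proof of Theorem 9

We first analyze one run. Set $\theta=K^{-C_2}$ and $\eta=\varepsilon K^{-C_3}$, and use $m\ge K^{C_4}/\eta^2$ documents. The absolute constants $C_2,C_3,C_4$ are chosen large enough, in this order. No constant hidden in $\lesssim$ below depends on $C_3$ or $C_4$.

**Step 1: projection and moments.** Let $\mu=A\,\mathbb Eh$ and $\Sigma=\mathrm{Cov}(Ah)$. The range of $\Sigma$ lies in $\mathcal W$, which has dimension $k-1$.

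Take a unit vector $x=A\xi\in\mathcal W$, so that $|\xi|\le R$ by (A1). Put $P(h)=x^\top(Ah-\mu)$. Then $\sum_i\xi_iP(e_i)=1$, so $\|P\|\ge1/(\sqrt kR)$. Lemma 4 gives $x^\top\Sigma x=\mathbb E[P^2]\gtrsim1$.

Both averages in Step 1 of the procedure have independent terms of Euclidean or Frobenius norm at most one. Their mean squared errors are therefore $O(1/m)$. Given $U$, each estimate in (5) has variance $O(1/m)$, so $\mathbb E\|\hat T-T\|_{\rm op}^2\lesssim1/m$. By Markov's inequality and the Davis–Kahan theorem, with probability at least $0.95$ all estimated moments have error at most $\eta$, and

$$|\hat\mu-\mu|\le\eta,\qquad\|\hat T-T\|_{\rm op}\le\eta,\qquad|(I-UU^\top)x|\le\eta|x|\ \text{ for all }x\in\mathcal W.\tag{13}$$

We condition on the documents and assume that this event holds.

If $\mathbf 1^\top\xi=0$, then (13) gives $|U^\top A\xi|\ge|\xi|/(2R)$. Applying this to $\xi-(\mathbf 1^\top\xi)e_1$ for a general $\xi$ gives $|\xi|\le5R|M\xi|$. Thus $\|M^{-1}\|_{\rm op}\le5R$. Also $\|M\|_{\rm op}\le\sqrt{2k}$, so Lemma 13(ii) applies.

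**Step 2: the random weight.** Put $\Omega=I+\eta^{-2}\hat T^\top\hat T$. The mean of $z^\top\Omega z$ is the dimension of $z$, which is $\lesssim1$. So with probability at least $0.98$ we have $|z|\lesssim1$ and $|\hat Tz|\lesssim\eta$. By (13), $|Tz|\lesssim\eta$ as well. By Lemma 13(ii) and the change of coordinates in Section 4.1, Theorem 8 then applies with error $\lesssim\eta$.

Let $i,l$ be partners, and let $z^{il}$ represent the pair $(\Gamma^{il},g_{il}(e_i-e_l))$ in the coordinates $y$. Lemma 5 gives $Tz^{il}=0$, and Lemma 13 gives $|z^{il}|\lesssim1$. By (13), $(z^{il})^\top\Omega z^{il}\le2|z^{il}|^2$. For any linear functional $\ell$, Cauchy–Schwarz now gives

$$\mathrm{Var}(\ell(z))=\ell^\top\Omega^{-1}\ell\ge\frac{\ell(z^{il})^2}{2|z^{il}|^2}.$$

Apply this to $\ell=\omega_{il}$ and to $\ell=\omega_{il}-\omega_{jj'}$ for every pair $\{j,j'\}\ne\{i,l\}$. In each case $\ell(z^{il})=1$. Over all partners, we obtain at most $k^4$ Gaussian variables, each with variance $\gtrsim1$. If $C_2$ is large, all of them have absolute value at least $2\theta$ with probability at least $0.98$. On this event, for all partners $i,l$, the diagonal entry $\omega_{il}$ of $H_0$ is at distance at least $2\theta$ from every other diagonal entry.

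The three events hold together with probability at least $0.9$. The rest of the analysis of the run is deterministic.

**Step 3: eigenvectors.** Work in the basis of Theorem 8, and let $d=\dim\mathcal P_2\le k^2$. Let $\rho\lesssim\eta$ bound the absolute row sums of $H_\Gamma-H_0$. For large $C_3$ we have $4d\rho\le\theta$.

Consider the discs of radius $\rho$ around the diagonal entries of $H_0$. By Gershgorin's theorem, each connected component of their union contains as many eigenvalues of $H_\Gamma$ as it has discs. Each component has diameter at most $2d\rho\le\theta/2$.

For partners $i,l$, the disc around $\omega_{il}$ is a component by itself. Its eigenvalue is simple and lies at distance at least $2\theta-2\rho\ge\theta$ from the others, so it is kept.

Conversely, let $\lambda$ be any kept eigenvalue. Its component contains no other eigenvalue, so it consists of a single disc, and $\lambda$ is real. The $k\ge2$ linear basis elements share the diagonal entry $0$. Hence this disc belongs to some product $h_ih_j$.

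Every other diagonal entry is within $\theta/2$ of another eigenvalue, and hence at distance at least $\theta/2$ from $\lambda$. Scale the eigenvector so that its largest coordinate has absolute value one. The eigenvalue equation then bounds every coordinate other than that of $h_ih_j$ by $2\rho/\theta<1$. So the eigenvector is within $\lesssim\eta$ of $\pm h_ih_j$.

**Step 4: factoring.** Let $u_i^\top$ be the $i$-th row of $M^{-1}$, so that $h_i=u_i^\top\bar y$. Put $\bar u_i=u_i/|u_i|$. The columns of $M$ have norm at most $\sqrt2$, so $1/\sqrt2\le|u_i|\le5R$. Pairing $\bar u_i\pm\bar u_j$ with the $i$-th column of $M$ shows that

$$|\bar u_i\pm\bar u_j|\ge\frac1{8R}\qquad(i\ne j).\tag{14}$$

The matrix $Q_0=\frac12(\bar u_i\bar u_j^\top+\bar u_j\bar u_i^\top)$ has exactly two nonzero eigenvalues, $\lambda_\pm=\pm|\bar u_i\pm\bar u_j|^2/4$, and their difference is one. Up to sign, its unit eigenvectors satisfy $\sqrt{\pm\lambda_\pm}\,p_\pm=(\bar u_i\pm\bar u_j)/2$.

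The scaled matrix $Q$ is within $\lesssim\eta$ of $\pm Q_0$, and a minus sign can be absorbed into $\bar u_i$. By (14), Weyl's inequality and the Davis–Kahan theorem, the two listed vectors are within $\lesssim\eta$ of $\bar u_i$ and $\bar u_j$, up to signs and order.

Every topic has a partner, so every $\bar u_i$ is represented in the list. By (14), discarding duplicates leaves exactly one representative of each.

**Step 5: inversion.** Up to the signs and order of its rows, the stacked matrix is within $\lesssim\eta$ of $\mathrm{diag}(1/|u_i|)M^{-1}$. The inverse of the latter has norm $\lesssim1$. Hence the columns of the computed inverse are within $\lesssim\eta$ of $\pm|u_i|(1,\tilde a_i)$, and $|\check a_i-\tilde a_i|\lesssim\eta$ after relabeling. Now

$$\hat a_i-a_i=U(\check a_i-\tilde a_i)+(I-UU^\top)(\hat\mu-\mu)+(I-UU^\top)(\mu-a_i).$$

Since $\mu-a_i\in\mathcal W$, the bounds (13) give $|\hat a_i-a_i|\lesssim\eta$. This is at most $\varepsilon/3$ for large $C_3$.

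**Step 6: confidence and running time.** Perform $O(\log(2/\delta))$ runs on fresh documents. With probability at least $1-\delta$, more than half of them have error at most $\varepsilon/3$. Return an output that is within $2\varepsilon/3$ of more than half of the outputs. Such an output exists, and its error is at most $\varepsilon$ by the triangle inequality.

The distances between outputs can be computed by bipartite matching. Every other step is averaging or linear algebra in dimension at most $\max(n,k^{O(D)})$. ∎

### C.2 Proof of Theorem 10

Work on the event of probability at least $0.9$ in C.1, and relabel the topics to match. Let $\hat M$ have columns $(1,\check a_i)$, and put $\hat h=\hat M^{-1}\bar y$. Then $\|\hat M^{-1}\|_{\rm op}\le10R$, and $|\hat h-h|\lesssim\eta$ on $\Delta$.

For $P\in\mathcal P_{2D+2}$, expand $P(\hat h)$ in monomials of $y$ and insert the estimated moments. By Lemma 13, this defines a linear functional $\hat{\mathbb E}$ with

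$$|\hat{\mathbb E}P-\mathbb EP|\lesssim\eta\|P\|.\tag{15}$$

Write $g_{il}(\alpha',V')$ for the polynomial in Lemma 5 with parameters $(\alpha',V')$. It is linear in these parameters. Let $(\hat\alpha,\hat V)$ be any solution of the least-squares problem

$$\min_{\alpha'\in\mathbb R^k,\ V'\in\mathcal P_D}\ \sum_{i\ne l}\sum_f\Big(\hat{\mathbb E}\big[h_ih_l\,\partial_{il}f+g_{il}(\alpha',V')f\big]\Big)^2,$$

where $f$ ranges over the monomials in $h$ of degree $D+1$.

All pairs of topics are partners. By (3) and (15), every residual at $(\alpha,V)$ is $\lesssim\eta$ in absolute value, so the same is true at the minimizer. Subtracting, we find that $d_{il}=g_{il}(\hat\alpha-\alpha,\hat V-V)$ satisfies $|\hat{\mathbb E}[d_{il}f]|\lesssim\eta\|f\|$ for all $f\in\mathcal P_{D+1}$.

Take $f=d_{il}$. Lemma 4 and (15) give

$$\|d_{il}\|^2\lesssim\eta\|d_{il}\|+\eta\|d_{il}\|^2.$$

For large $C_3$ the last term can be absorbed, so $\|d_{il}\|\lesssim\eta$.

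Evaluating $d_{il}$ at $e_l$ gives $|\hat\alpha_i-\alpha_i|\lesssim\eta$. Hence $\|h_ih_l\,\partial_{il}(\hat V-V)\|\lesssim\eta$, and Lemma 13 gives $\|\partial_{il}(\hat V-V)\|\lesssim\eta$ for all $i\ne l$. Integrating along segments in $\Delta$ yields $\mathrm{osc}(\hat V-V)\lesssim\eta$. Increasing $C_3$ makes all errors at most $\varepsilon$. ∎

### C.3 Proof of Proposition 11

**(i)** Let $\bar a$ be the average column of $A$. For small $t>0$, put

$$A'=(1+t)A-t\,\bar a\mathbf 1^\top,\qquad h'=\frac{h+t\mathbf 1/k}{1+t}.$$

Then $A'$ is a full-rank topic matrix with $\mathrm{dist}(A',A)>0$, and $A'h'=Ah$. The vector $h'$ has a density on $\Delta$. By Proposition 2, some tilted Dirichlet prior with parameters $(\alpha,V')$ matches its moments up to degree $D$. By (1), the two models generate the same distribution of $D$-word documents. The inverse of the mean map is continuous, so $V'\to V$ as $t\to0$ for a suitable choice of the additive constant.

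**(ii)** Let $\bar h=\mathbf 1/3$, $\alpha=(1,1,1)$ and $V=-B|h-\bar h|^2$, where $B=\frac32\log(1/\gamma)$. Then $\mathrm{osc}(V)=\log(1/\gamma)$. Define two topic matrices by

$$a_i^\pm=\bar h\pm\tfrac12(e_i-\bar h).$$

Both have smallest singular value $1/2$, and $\mathrm{dist}(A^+,A^-)\ge1/\sqrt6>2/5$.

With $\xi=h-\bar h$, we have $A^\pm h=\bar h\pm\xi/2$. The vector $\xi$ is a centered isotropic planar Gaussian conditioned on a triangle, and the triangle contains the centered disc of radius $1/\sqrt6$. The law of $\xi$ is symmetric on this disc and has mass at most $e^{-B/6}=\gamma^{1/4}$ outside it. So the laws of $\xi$ and $-\xi$ are within total variation distance $\gamma^{1/4}$.

The laws of $m$ documents of any length under the two models are therefore within total variation distance $m\gamma^{1/4}$. An estimator as in the statement distinguishes the models with probability at least $2/3$, which requires $m\gamma^{1/4}\ge1/3$. ∎
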